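# A Short Proof of the Stochastic Complexity Formula for Tree Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Takeuchi and Barron showed that a three-component Bayes mixture asymptotically attains the minimax regret of a tree model, with the maximum taken over all data strings. We give a short, self-contained proof for the whole range of parameters in their statement. The regret bound and its converse both follow from one pointwise inequality between the maximized likelihood and the Jeffreys mixture. The inequality rests on Stirling's formula and on the fact that a walk enters and leaves a set equally often, up to one.**

## I. Introduction

This paper concerns the worst-case regret in coding a string $x^n=x_1x_2\ldots x_n$ when the target class is a tree model [13]. In such a model, which underlies context tree weighting [14], the law of each symbol is determined by a postfix of the past.

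The minimax regret is the logarithm of the sum of the maximized likelihoods [6], and it determines the Stochastic Complexity [5]. For regular models of dimension $d$ with Fisher information $J$, it has the form

$$\frac d2\log\frac n{2\pi}+\log\int|J(u)|^{1/2}du+o(1). \tag{1}$$

The general theorems of this kind [5], [10] obtain the upper bound by confining the maximum likelihood estimate (MLE) to a compact set in the interior of the parameter space. Without that restriction, modified Jeffreys mixtures were shown to attain (1) by Xie and Barron [15] for memoryless sources, and by Takeuchi, Kawabata and Barron [12] for Markov chains. Jacquet and Szpankowski [1] found the minimax value for Markov chains by counting types.

A general tree model is harder, because it is a curved exponential family [11]. The frequencies of the contexts in $x^n$ can then be far from their stationary probabilities under the MLE. Takeuchi and Barron [9, Theorem 2] overcame this by adding a mixture over a larger model. Their outline of proof is the only earlier argument we know for general trees and unrestricted strings. It divides the strings into three classes, quotes a lemma of [12], and needs a Laplace approximation that remains uniform as the MLE approaches the boundary.

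We prove their theorem, for the same strategy, without classifying strings and without a Laplace approximation (Theorem 1 in Section V). We show that the maximized likelihood, suitably scaled, differs from the Jeffreys mixture by at most a small multiple of a probability mass function. Read at each string, this inequality bounds the regret. Summed over the strings, it gives the converse. No result from the papers above is assumed.

## II. Preliminaries

Let $\mathcal X=\{0,1,\ldots,D\}$ with $D\ge1$. A context tree is a nonempty finite set $T$ of strings that is closed under taking postfixes. Its set of contexts is $\partial T=\{xs:x\in\mathcal X,\ s\in T\}\setminus T$. A string outside $T$ has exactly one postfix in $\partial T$, called its context. Put $k=\max_{s\in\partial T}|s|$, $\ell=|\partial T|$ and $d=D\ell$.

A tree is FSMX if $sx\notin T$ for all $s\in\partial T$ and $x\in\mathcal X$, so that a context and the next symbol determine the next context. We fix any context tree $T$ and any FSMX tree $\bar T\supset T$. A bar marks the objects that belong to $\bar T$. As in [9], the data are preceded by a known initial string, here of length $\bar k$, and all likelihoods are conditional on it.

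For $|s|\le\bar k$, let $\tau_{sx}$ be the number of $i\in\{1,\ldots,n\}$ such that $x_i=x$ and the symbols just before $x_i$ spell $s$. Let $\tau_s=\sum_x\tau_{sx}$. The tree model $S(T)$ consists of the functions

$$p(x^n|u)=\prod_{s\in\partial T}\prod_{x\in\mathcal X}(u_{x|s})^{\tau_{sx}},\qquad u\in\mathcal U,$$

where $\mathcal U$ is the product of $\ell$ probability simplices and $0^0=1$. The MLE is $\hat u_{x|s}=\tau_{sx}/\tau_s$, chosen arbitrarily when $\tau_s=0$. For the larger model $S(\bar T)$ we write $\bar p(x^n|w)$, $w\in\mathcal W$, with MLE $\hat w$.

Let $\delta(u)=\min_{s,x}u_{x|s}$. If $\delta(u)>0$, the source is an irreducible Markov chain of order $k$. Let $\mu_s(u)$ be its stationary probability of the string $s$. Every symbol has conditional probability at least $\delta(u)$, so

$$\delta(u)^{|s|}\le\mu_s(u)\le1. \tag{2}$$

In the coordinates $(u_{x|s})_{x\ge1}$, the Fisher information is block diagonal, and block $s$ is $\mu_s(u)$ times the multinomial information matrix. Hence

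$$|J(u)|^{1/2}=\pi_{1/2}(u)\prod_{s\in\partial T}\mu_s(u)^{D/2},\qquad\text{where }\ \pi_\beta(u)=\prod_{s\in\partial T}\prod_{x\in\mathcal X}(u_{x|s})^{\beta-1}. \tag{3}$$

By (2), the integral $C_J=\int_{\mathcal U}|J(u)|^{1/2}du$ is positive and finite.

Fix $0<\alpha<1/2$ and $0<a<1/k$, and put $\gamma=1/2-\alpha$. The Jeffreys mixture and the Dirichlet($\alpha$) mixture of $S(T)$ are

$$m_J(x^n)=\frac1{C_J}\int p(x^n|u)|J(u)|^{1/2}du,\qquad m_\alpha(x^n)=\frac{\int p(x^n|u)\pi_\alpha(u)du}{\int\pi_\alpha(u)du}.$$

The Jeffreys mixture of $S(\bar T)$ is denoted by $\bar m_J$. We often omit the argument $x^n$.

Throughout, $n\ge2$ and logarithms are natural. The letter $C$ denotes positive constants, which may change from one occurrence to the next. These constants, and those in $O(\cdot)$, do not depend on $n$, $x^n$, $u$ or the initial string.

## III. Mixtures and Maximum Likelihood

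Define

$$g=\Big(\frac{2\pi}n\Big)^{d/2}p(x^n|\hat u),\qquad h=\prod_{s\in\partial T}\Big(\frac{\tau_s}n\Big)^{D/2}\int p(x^n|u)\pi_{1/2}(u)du.$$

By (3), $h$ is obtained from $C_Jm_J$ by replacing each stationary probability $\mu_s(u)$ with the frequency $\tau_s/n$. This makes $h$ a product of Dirichlet integrals, which can be evaluated as in the memoryless case [3], [15].

**Lemma 1:** For every $x^n$, we have $|g-h|\le Cn^{-\gamma}m_\alpha$.

*Proof:* By Stirling's formula, for fixed $\beta>0$ and all integers $j\ge0$,

$$\Gamma(j+\beta)=\sqrt{2\pi}\,j^je^{-j}(j+1)^{\beta-1/2}e^{O(1/(j+1))}.$$

Let $\nu=1+\min_{s\in\partial T,\,x\in\mathcal X}\tau_{sx}$, and note that $(n+1)/n=e^{O(1/\nu)}$. For $\beta\in\{\alpha,1/2\}$ we obtain

$$\begin{aligned}\int p(x^n|u)\pi_\beta(u)du&=\prod_s\frac{\prod_x\Gamma(\tau_{sx}+\beta)}{\Gamma(\tau_s+(D+1)\beta)}\\&=e^{O(1/\nu)}\,g\prod_s\bigg[\Big(\frac{n+1}{\tau_s+1}\Big)^{D/2}\prod_x\Big(\frac{\tau_s+1}{\tau_{sx}+1}\Big)^{1/2-\beta}\bigg].\end{aligned} \tag{4}$$

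Taking $\beta=1/2$ gives

$$h=e^{O(1/\nu)}g\prod_s\Big(\frac{\tau_s}{\tau_s+1}\Big)^{D/2}=g\,(1+O(1/\nu)).$$

Now take $\beta=\alpha$. Every ratio in the last line of (4) is at least 1. Keep only the two ratios that belong to a pair $(s,x)$ with $\tau_{sx}+1=\nu$. Since $D/2\ge\gamma$, this yields $g\,(n/\nu)^\gamma\le Cm_\alpha$. Therefore

$$|g-h|\le Cg/\nu\le Cg/\nu^{\gamma}\le Cn^{-\gamma}m_\alpha.\qquad\blacksquare$$

For the larger model a crude estimate is enough.

**Lemma 2:** For every $x^n$, we have $\bar p(x^n|\hat w)\le n^C\bar m_J$.

*Proof:* Restrict the integral defining $\bar m_J$ to the points $w=(1-1/n)\hat w+v/n$ with $v\in\mathcal W$. At these points,

$$\bar p(x^n|w)\ge(1-1/n)^n\bar p(x^n|\hat w)\ge\bar p(x^n|\hat w)/4.$$

Also $\delta(w)\ge\delta(v)/n$, so (2) and (3) for $\bar T$ give $|\bar J(w)|^{1/2}\ge(\delta(v)/n)^{\bar k\bar d/2}$. Since $dw=n^{-\bar d}dv$,

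$$\bar m_J\ge\frac{\bar p(x^n|\hat w)}{4\bar C_J\,n^{\bar d+\bar k\bar d/2}}\int_{\mathcal W}\delta(v)^{\bar k\bar d/2}dv.$$

The last integral is a positive constant. $\blacksquare$

## IV. Context Frequencies in Tree Models

To pass from $h$ to the Jeffreys mixture, we compare $\tau_s/n$ with $\mu_s(u)$. The next lemma does so for every string and every interior $u$, whether or not $u$ is the MLE.

**Lemma 3:** Let $\delta(u)>0$ and $L=\log\big(\bar p(x^n|\hat w)/p(x^n|u)\big)$. Then for every $s\in\partial T$,

$$\bigg|\sqrt{\frac{\tau_s}{n\mu_s(u)}}-1\bigg|\le C\sqrt{\frac{1+L}{n\,\delta(u)^k}}.$$

*Proof:* We may assume $\bar k=k$. Indeed, let $T'=\{t\in\bar T:|t|<k\}$. Each context of $T'$ has length $k$ or lies in $\partial\bar T$, so $T'$ is FSMX. Since $T\subset T'\subset\bar T$, we can replace $\bar T$ by $T'$ without increasing $L$.

Call the elements $t\in\partial\bar T$ states, and regard $tx$ as an edge from $t$ to the $\bar T$-context of $tx$. The data trace a walk that uses this edge $\tau_{tx}$ times. Write $u_{x|t}=u_{x|s}$, where $s$ is the $T$-context of $t$, and put

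$$f(t)=\sqrt{\tau_t/(n\mu_t)},\qquad\mu_t=\mu_t(u).$$

The bound $\log r\ge1-1/r$ at $r=\sqrt{y/z}$ gives $(\sqrt y-\sqrt z)^2\le y\log(y/z)-y+z$. This also holds for $y=0$, with the logarithmic term read as 0. Sum it over all edges, with $y=\tau_{tx}$ and $z=\tau_tu_{x|t}$. Both $y$ and $z$ sum to $n$, and the logarithmic terms sum to $L$. Thus

$$\sum_{t,x}\Big(\sqrt{\tau_{tx}}-f(t)\sqrt{n\mu_tu_{x|t}}\Big)^2\le L. \tag{5}$$

Let $f_-<f_+$ be two consecutive values of $f$, and let $A=\{t:f(t)\ge f_+\}$, so that $f\le f_-$ outside $A$. By stationarity, $\mu_tu_{x|t}$ has the same sum $Q$ over the edges leaving $A$ as over the edges entering $A$. If the walk leaves $A$ exactly $N_{\rm out}$ times and enters it $N_{\rm in}$ times, then $N_{\rm out}\le N_{\rm in}+1$. Applying (5) and the Euclidean triangle inequality to each of the two sets of edges, we get

$$f_+\sqrt{nQ}-\sqrt L\ \le\ \sqrt{N_{\rm out}}\ \le\ \sqrt{N_{\rm in}}+1\ \le\ f_-\sqrt{nQ}+\sqrt L+1. \tag{6}$$

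Next we bound $Q$ from below. Every state has length at most $k$, so it is reached from any state by a suitable string of $k$ symbols. Hence the stationary chain crosses between $A$ and its complement within $k$ steps with probability at least $\delta(u)^k$. Each single step is a crossing with probability $2Q$, and so $2kQ\ge\delta(u)^k$.

Insert this in (6) and add over the fewer than $\bar\ell$ gaps between consecutive values of $f$. The result is

$$\max f-\min f\le\bar\ell\,(1+2\sqrt L)\sqrt{\frac{2k}{n\,\delta(u)^k}}.$$

Finally, $\tau_s/(n\mu_s)$ is the $\mu$-weighted average of $f^2$ over the states that end in $s$, and 1 is the $\mu$-weighted average of $f^2$ over all states. The square roots of both numbers therefore lie between $\min f$ and $\max f$. $\blacksquare$

*Remark 1:* The ingredients of this proof are known. The balance of transition counts up to one is the key identity for FSMX models in [11], [12]. The balance of stationary flow across a cut is classical [2], and cutting along level sets is familiar from conductance bounds [7]. Close relatives of Lemma 3 are the perturbation bounds for stationary distributions of O'Cinneide [4] and of Solan and Vieille [8], the latter also in terms of flows across cuts.

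## V. Minimax Regret of Tree Models

For $b>0$ and $n$ so large that $2n^{-b}<1$, the strategy of [9] is

$$\bar m_n=(1-2n^{-b})\,m_J+n^{-b}m_\alpha+n^{-b}\bar m_J.$$

Put

$$R_n=C_J\Big(\frac n{2\pi}\Big)^{d/2},\qquad\iota=\gamma a,\qquad\epsilon_n=\sqrt{n^{ka-1}\log n}.$$

Since $a<1/k$, we have $\epsilon_n\to0$.

**Theorem 1 (Takeuchi & Barron 2014):** Let $0<\alpha<1/2$, $0<a<1/k$ and $0<b<\iota=(1/2-\alpha)a$. Then, for every initial string,

$$\max_{x^n\in\mathcal X^n}\log\frac{p(x^n|\hat u)}{\bar m_n(x^n)}=\frac{D\ell}2\log\frac n{2\pi}+\log\int_{\mathcal U}|J(u)|^{1/2}du+o(1).$$

The minimax regret $\min_q\max_{x^n}\log\big(p(x^n|\hat u)/q(x^n)\big)$, where $q$ ranges over all probability mass functions on $\mathcal X^n$, has the same expansion. Thus $\bar m_n$ is asymptotically minimax for $S(T)$.

*Proof:* We first show that, for every $x^n$,

$$\bigg|\frac{p(x^n|\hat u)}{R_n}-m_J\bigg|\le C\epsilon_nm_J+Cn^{-\iota}(m_\alpha+\bar m_J). \tag{7}$$

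The left side equals $|g-C_Jm_J|/C_J$. By Lemma 1 and $\iota\le\gamma$, it suffices to prove the bound for $|h-C_Jm_J|$. By (3),

$$|h-C_Jm_J|\le\int\Delta(u)\,p(x^n|u)\pi_{1/2}(u)du,\qquad\Delta(u)=\bigg|\prod_s\Big(\frac{\tau_s}n\Big)^{D/2}-\prod_s\mu_s(u)^{D/2}\bigg|.$$

Note that $\Delta(u)\le1$. We cover the domain of integration by three regions.

1. Where $\delta(u)<n^{-a}$, we have $\pi_{1/2}(u)\le\delta(u)^\gamma\pi_\alpha(u)\le n^{-\iota}\pi_\alpha(u)$. This region contributes at most $Cn^{-\iota}m_\alpha$.

2. Where $p(x^n|u)<n^{-\iota}\bar m_J$, the integrand is at most $n^{-\iota}\bar m_J\,\pi_{1/2}(u)$. This region contributes at most $Cn^{-\iota}\bar m_J$.

3. Elsewhere, $\delta(u)\ge n^{-a}$, and Lemma 2 gives $L\le C\log n$. By Lemma 3, $\sqrt{\tau_s/(n\mu_s(u))}=1+O(\epsilon_n)$ for every $s$. Hence $\Delta(u)\le C\epsilon_n\prod_s\mu_s(u)^{D/2}$, and this region contributes at most $C\epsilon_nm_J$.

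This proves (7).

Since $b<\iota$, we have $Cn^{-\iota}\le n^{-b}$ for large $n$. Then (7) gives, for every $x^n$,

$$\frac{p(x^n|\hat u)}{R_n}\le(1+C\epsilon_n)m_J+n^{-b}(m_\alpha+\bar m_J)\le\frac{1+C\epsilon_n}{1-2n^{-b}}\,\bar m_n(x^n). \tag{8}$$

So the maximum regret of $\bar m_n$ is at most $\log R_n+o(1)$.

For the converse, sum (7) over $x^n$. Each of the three mixtures sums to 1, so every probability mass function $q$ satisfies

$$\max_{x^n}\frac{p(x^n|\hat u)}{q(x^n)}\ge\sum_{x^n}p(x^n|\hat u)=R_n\big(1+O(\epsilon_n+n^{-\iota})\big). \tag{9}$$

The inequality, due to Shtarkov [6], holds because a maximum is at least a $q$-average. So the minimax regret is at least $\log R_n-o(1)$. Together with (8), this proves both expansions. $\blacksquare$

## VI. Discussion

The strategy and the theorem are due to [9], and the use of extra prior mass near the boundary comes from [15], [12]. The simplification comes from dividing the parameter space for a fixed string, rather than dividing the strings according to their MLE. Each component of $\bar m_n$ then accounts for one region of the integral. We never need to know where the posterior concentrates or how $\mu_s(u)$ varies with $u$. Since (7) is two-sided, the converse needs no law of large numbers, central limit theorem or enumeration of types.

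The outline in [9] treats the upper bound. It uses an auxiliary exponent $q$ with $q>a$ and $ka+2q<1$, which is possible only when $a<1/(k+2)$. The proof above covers the whole stated range $a<1/k$.

The proof also gives two further facts. First, by (8) and (9), the $o(1)$ terms in Theorem 1 are $O(n^{-b}+\epsilon_n)$. Second, summing (7) and using (9) shows that the unmodified Jeffreys mixture is within $O(n^{-\iota}+\epsilon_n)$ of the normalized maximum likelihood distribution in total variation.
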